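# TRACE: Manifold Learning from Sparse Graphs up to the Optimal Breakdown Point

Claude

*Autonomous unpublished manuscript*

## Abstract

*Manifold learning* infers the geometry and topology of data from a graph that joins nearby samples. Its best-known weakness is the *short circuit*, a false edge between distant samples. The provable filters for short circuits assume random errors and count common neighbors, which sparse graphs do not have. This paper determines how much edge corruption manifold learning can tolerate. Samples come from an unknown density on an unknown closed manifold, nearby pairs are joined at random, and degrees may be logarithmic. An adversary then inserts an $\alpha$ fraction and deletes a $\beta$ fraction of the edges *at every vertex*. We propose TRACE (**TR**immed **A**rrival times from **CE**rtified seeds), which adapts the repeated message screening used in resilient decentralized learning. If $\alpha+\beta<1/2$, it recovers in polynomial time all geodesic distances up to constant distortion and vanishing additive error, and it recovers the Betti numbers exactly. If $\alpha+\beta>1/2$, no estimator can do either. For small budgets, the best possible distortion is $1+\Theta(\alpha+\beta)$. The additive error is $O(r\log m/\log D)$, where $r$ is the connection radius, $m$ is the order of the number of samples within that radius, and $D$ is the order of the degree. We show that this logarithmic factor is also unavoidable.

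## 1 Introduction

Many learning methods replace a dataset by a neighborhood graph and treat paths in that graph as curves on a hidden manifold. Isomap (Tenenbaum et al., 2000) is the standard example, and the same step underlies graph-based semi-supervised learning, latent-space network models, and topological data analysis. Balasubramanian and Schwartz (2002) pointed out that this step is unstable, since one false edge can alter a constant fraction of all shortest paths.

The usual remedy is to discard an edge whose endpoints have few neighbors in common. This requires a locally dense graph. If a vertex is joined to about $D$ of the $m$ samples near it, then two nearby vertices share about $D^2/m$ neighbors. When $D\ll\sqrt m$, a typical true edge lies in no triangle, while an adversary can place its false edges in as many triangles as its budget permits.

We ask what fraction of the edges at each vertex can be wrong before the manifold is lost, and whether an efficient method reaches that fraction on sparse graphs. Our answer uses an idea from a different setting. Fang et al. (2025) study decentralized optimization when a bounded number of the links into each node are compromised. In their algorithm, RESIST, nodes repeatedly trim the extreme values they receive. Whatever survives is bracketed by honest values, so many rounds can be analyzed through the honest links alone, and no link ever has to be identified as false. We apply this screening to indicator vectors. It then moves a front across the manifold at a speed that the adversary can change only within known limits, and arrival times measure distance.

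### 1.1 Relation to prior works

Without false edges, graph distances approximate geodesic distances (Bernstein et al., 2000), even if edges are missing at random (Arias-Castro et al., 2021; Dani et al., 2021). Arias-Castro et al. list long edges among the limitations of this approach and suggest common neighbors as a remedy. Issartel (2019, Sec. 6.1.1) notes, for a related graphon distance, that new strategies are needed once common neighbors disappear. Huang et al. (2025; 2026) obtain much finer accuracy than ours from uncorrupted graphs of polynomial degree. Gorski (2026) recovers first homology from uncorrupted geometric graphs of constant average degree.

The closest works allow false edges. Parthasarathy et al. (2017) recover the graph metric within a factor of two by Jaccard filtering, and Kahle et al. (2018) obtain a factor of three by clique filtering. These results cover more general spaces and can tolerate more insertions than ours, but they require independent random errors and dense neighborhoods. Calder and Ettehad (2022, Theorem 2.14) bound the effect of arbitrary insertions on a graph eikonal equation. Their bound grows with the length of the false edges, so for edges of macroscopic length it is informative only when their fraction vanishes with $r$. Table 1 summarizes the comparison.

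| Method | False edges | Constant fraction per vertex | Needs no common neighbors | Sharp breakdown point |
|---|---|---|---|---|
| Shortest paths | None | × | √ | × |
| Huang et al. | None | × | × | × |
| Jaccard and clique filters | Random | √ | × | × |
| Graph eikonal equations | Adversarial | × | √ | × |
| **TRACE (this work)** | Adversarial | √ | √ | √ |

*Table 1: Guarantees for recovering latent distances from a graph.*

Several of our tools have earlier sources. The bracketing argument of Fang et al. extends Vaidya (2012). Threshold growth was studied by Gravner and Griffeath (1993), and broadcast from a *trusted source* under locally bounded faults by Koo (2004) and Bhandari and Vaidya (2005). We have no trusted source, and constructing one is the main difficulty. The construction uses a spectrally constrained search for a clean graph, as in robust community detection (Liu and Moitra, 2022), the idea of a dense model (Reingold et al., 2008), and Maurey's sampling argument (Pisier, 1981). Small error sets are removed as in expander decoding (Sipser and Spielman, 1996).

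### 1.2 Our contributions

First, we show that the breakdown point for recovering distances and Betti numbers is $\alpha+\beta=1/2$, and that every smaller budget can be handled in polynomial time at logarithmic degree (Theorem 5.5, Corollary 5.6, and Theorem 6.1(i)). To our knowledge, no earlier guarantee covers any constant fraction of adversarial short circuits per vertex in graphs without common neighbors.

Second, we show that both error terms have the right order. The distortion is $1+O(\alpha+\beta)$ for small budgets, and it cannot be below $1+\alpha+\beta$. The additive error carries a factor $\log m/\log D$, and every positive budget forces this factor (Theorem 6.1(ii)–(iii)).

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The indicator vector of $S\subseteq[n]$ is $\mathbf 1_S$, and $\|\cdot\|$ is the Euclidean or operator norm. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. All statements are for sufficiently large $n$.

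### 1.4 Organization

Sec. 2 states the problem and Sec. 3 presents TRACE. Sec. 4 collects properties of the clean graph. Sec. 5 gives the recovery guarantees, Sec. 6 gives the lower bounds, and Sec. 7 concludes. The longer proofs are in Appendices A–C.

## 2 Problem Formulation

### 2.1 Graph model

Let $\mathcal M$ be a compact smooth $d$-dimensional Riemannian manifold without boundary. Its geodesic distance, denoted $\mathrm{dist}$, is infinite between different components. The samples $X_1,\dots,X_n$ are i.i.d. from a continuous density $f$ with $1/F\le f\le F$, where $F\ge2$.

The link function $\varphi:[0,\infty)\to[0,1]$ is nonincreasing, vanishes on $(1,\infty)$, and satisfies $I:=\int_{\mathbb R^d}\varphi(\|z\|)\,dz>0$. Given a radius $r$, we use the rescaled distance $\delta=\mathrm{dist}/r$ and identify vertex $i$ with $X_i$. Let
$$B(x,\rho)=\{i\in[n]:\delta(x,i)\le\rho\},\qquad \Phi_{ij}=\varphi(\delta(i,j))\ \ (i\ne j),\qquad \Phi_{ii}=0 .$$
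Given the samples and a sparsity level $p\in(0,1]$, the *clean graph* $A$ contains each edge $ij$ independently with probability $p\Phi_{ij}$. Its neighborhoods and degrees are $N(i)$ and $\deg(i)$. Put
$$m=nr^d,\qquad D=pm,\qquad \ell=\lceil 2\log m/\log D\rceil .$$

**Assumption 2.1.** As $n\to\infty$, the objects $\mathcal M,f,\varphi$ are fixed, $\ell r\to0$, and $D\ge C_0\log n$ for a sufficiently large constant $C_0$.

The condition $\ell r\to0$ holds whenever $r\le1/\log n$. Logarithmic degree is the order needed to avoid isolated vertices.

### 2.2 Link attack model

**Definition 2.2.** For nonnegative matrices, $\hat A$ is an *$(\alpha,\beta)$-corruption* of $A$ if, for every $i$,
$$\sum_j(\hat A_{ij}-A_{ij})_+\le\alpha\sum_jA_{ij},\qquad \sum_j(A_{ij}-\hat A_{ij})_+\le\beta\sum_jA_{ij}.$$

The adversary sees the manifold, the samples, and $A$. It outputs any graph $\hat A$ that is an $(\alpha,\beta)$-corruption of $A$. The budgets are constants, and we write $\gamma=\alpha+\beta$.

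### 2.3 Problem statement

The learner observes $\hat A$ and knows $d,\varphi,F,r,p,\alpha,\beta$. It does not know $\mathcal M$, $f$, or the samples. For $0<a\le b$, an estimate $\hat d:[n]^2\to[0,\infty]$ is *$(a,b,E)$-accurate* if
$$a\,\hat d(u,v)-E\le\mathrm{dist}(X_u,X_v)\le b\,\hat d(u,v)+E\qquad\text{for all }u,v .$$
Its *distortion* is $b/a$. The first goal is constant distortion with $E\to0$. The second is to compute the Betti numbers of $\mathcal M$ over $\mathbb Q$.

## 3 TRACE: Trimmed Arrival Times from Certified Seeds

Throughout Secs. 3–5, assume $\gamma<1/2$. For $S\subseteq[n]$, define the observed score and the *screening operator* by
$$\sigma_i(S)=(1+\alpha-\beta)\frac{\sum_{j\in S}\hat A_{ij}}{\sum_j\hat A_{ij}},\qquad \Gamma(S)=\Big\{i:\sigma_i(S)\ge\frac14+\frac{\alpha-\beta}2\Big\}.$$
Equivalently, each vertex receives the entries of $\mathbf 1_S$ from its neighbors, trims a fixed fraction of the largest, and adopts the largest remaining value.

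A single vertex cannot start a front, because its message is trimmed. A starting set must cover most of a ball, and so contain order $m$ vertices, although each vertex has only order $D$ neighbors. Steps 1–3 below find such sets. The constants $C_1,\varepsilon,\eta,K,L,q$ are fixed in Sec. 4.

**Algorithm 1 (TRACE).**

1. *Densify.* Consider symmetric $A',W\in[0,1]^{n\times n}$ such that $\hat A$ is an $(\alpha,\beta)$-corruption of $A'$ and every column of $W$ sums to at most $C_1m$. Minimize $\|A'-pW\|$ over such pairs, to within additive error $1$. Let $\deg'(i)=\sum_jA'_{ij}$.

2. *List.* Let $\mathcal L$ consist of the sets
$$\Big\{i:\ \frac{ph}{q}\sum_{l=1}^qW_{ij_l}\ge\frac{\deg'(i)}2\Big\},\qquad h,j_1,\dots,j_q\in[n].$$

3. *Certify.* For all $S_1,\dots,S_L\in\mathcal L$, form the *profile* $g=\sum_k\mathbf 1_{S_k}$, with $\mathrm{core}(g)=\{g=L\}$ and $\mathrm{hull}(g)=\{g>0\}$. Flag vertex $i$ if
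$$\sigma_i(\{j:|g(j)-g(i)|\ge2\})>\alpha+\varepsilon .$$
Accept $g$ if $|\mathrm{hull}(g)|\le Km$ and at most $\eta m$ vertices are flagged.

4. *Propagate.* For accepted $g$, let $\tau_g(v)$ be the least $t\in\{\ell,\dots,n\}$ with $v\in\Gamma^t(\mathrm{hull}(g))$, or $\infty$ if there is none. Set
$$T(u,v)=\max\{\tau_g(v):\ g\text{ accepted},\ u\in\Gamma^\ell(\mathrm{core}(g))\}.$$

5. *Output* $\hat d(u,v)=r\max\{T(u,v),T(v,u)\}$.

After slack variables are added, Step 1 minimizes an operator norm over a polytope of polynomial size. For rational inputs the ellipsoid method does this in polynomial time. There are at most $n^{L(q+1)}$ profiles, so the whole algorithm runs in polynomial time.

### 3.1 Supporting lemma for the screening step

Let $P_i(S)=|N(i)\cap S|/\deg(i)$ and $P_i'(S)=\sum_{j\in S}A'_{ij}/\deg'(i)$. The next lemma is our counterpart of the mixing-matrix representation in Fang et al. (2025, Sec. 3.2). It replaces a corrupted update by two updates on the clean graph.

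**Lemma 3.1.** *Suppose $\deg(i)>0$. For every $S$,*
$$P_i(S)-\beta\le\sigma_i(S)\le P_i(S)+\alpha,\qquad |P_i(S)-P'_i(S)|\le\gamma .$$
*In particular, $i\in\Gamma(S)$ if $P_i(S)\ge\frac14+\frac\gamma2$, and $i\notin\Gamma(S)$ if $P_i(S)<\frac14-\frac\gamma2$.*

*Proof.* Write $s=P_i(S)$, and let $x\le\alpha$ be the inserted weight at $i$ divided by $\deg(i)$. The observed fraction of neighbors in $S$ is at most $(s+x)/(1-\beta+x)$. If $s\le1-\beta$, this is nondecreasing in $x$, so $\sigma_i(S)\le s+\alpha$. If $s>1-\beta$, the same bound follows from $\sigma_i(S)\le1+\alpha-\beta$. Applying the bound to the complement of $S$ gives $\sigma_i(S)\ge s-\beta$. This argument used only Definition 2.2, so it also applies to $P'_i$. The remaining claims follow. ∎

## 4 Preliminaries for the Recovery Guarantees

Let $Z\in\mathbb R^d$ have density $\varphi(\|z\|)/I$, and let $\Psi(s)=\mathbb P(Z_1\ge s)$. The function $\Psi$ is continuous, satisfies $\Psi(-s)=1-\Psi(s)$, and has a continuous decreasing inverse on $(0,1)$. Let $Q_i(S)=\sum_{j\in S}\Phi_{ij}/\sum_j\Phi_{ij}$.

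**Lemma 4.1.** *There is $C_1=C_1(d,\varphi,F)\ge1$ such that, for every $\varepsilon\in(0,1)$, there are $\lambda\in(0,1]$ and $R\ge4$ with the following property. For any fixed $R'$ and large enough $C_0$, w.h.p. the following hold for all $i,j\in[n]$ and $x\in\mathcal M$.*

- **(R1)** *Both $\sum_k\Phi_{ik}/m$ and $\deg(i)/D$ lie in $[1/C_1,C_1]$, and $|\deg(i)-p\sum_k\Phi_{ik}|\le\varepsilon\deg(i)$.*
- **(R2)** *$\rho^dm/C_1\le|B(x,\rho)|\le C_1\rho^dm$ for $\lambda/3\le\rho\le R'$.*
- **(R3)** *If $\delta(i,j)\le\lambda$, then $|Q_i(S)-Q_j(S)|\le\varepsilon$ for all $S$.*
- **(R4)** *$P_i(B(x,\rho))\ge\Psi(\delta(x,i)-\rho)-\varepsilon$ for all $\rho\ge R$.*
- **(R5)** *$\|A-p\Phi\|\le C_1\sqrt D$.*

The proof is in Appendix A.1. By (R4), a vertex on the boundary of a large ball has at least about half of its clean neighbors inside the ball. This is the source of the threshold $1/2$.

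We now fix the constants. Take $0<\varepsilon\le(\frac12-\gamma)/10$, obtain $\lambda$ and $R$ from Lemma 4.1, and set
$$L=2\lceil3R/\lambda\rceil+1,\qquad R'=R+4L+1,\qquad K=C_1(R')^d+1,$$
$$\eta=\frac{\min\{\varepsilon,(\lambda/3)^d\}}{4C_1},\qquad q=\Big\lceil\frac{32LC_1^3K^2}{\eta\varepsilon^2}\Big\rceil .$$
The lower and upper bounds on the speed of a front will be
$$a=\Psi^{-1}\big(\tfrac14+\tfrac\gamma2+2\varepsilon\big),\qquad b=\Psi^{-1}\big(\tfrac14-\tfrac\gamma2-3\varepsilon\big).\tag{1}$$
Both arguments lie in $(0,\frac12)$, so $0<a<b\le1$.

The remaining lemmas of Secs. 4 and 5 are deterministic consequences of (R1)–(R5). They therefore hold for all corruptions simultaneously. For a set $J$, write $\partial J=\{i:P_i(J)>\varepsilon\}$.

**Lemma 4.2.**

*(a) If $|J|\le2\eta m$, then $|\partial J|\le|J|/\sqrt D$, and $\partial^tJ=\emptyset$ for all $t\ge\ell$.*

*(b) For every $S$, at most $C_1^4|S|/(\varepsilon^2D)$ vertices satisfy $|P_i(S)-Q_i(S)|>2\varepsilon$.*

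The proof is in Appendix A.2.

## 5 Recovery Analysis of TRACE

### 5.1 Speed of a screened front

Repeated screening moves a front at a speed between $a$ and $b$, even if the starting set contains a few errors.

**Lemma 5.1.** *Let $S,J\subseteq[n]$ with $|J|\le2\eta m$, and let $t\ge\ell$.*

*(a) If $B(x,R)\setminus J\subseteq S$, then $B(x,R+at)\subseteq\Gamma^t(S)$.*

*(b) If $v\in\Gamma^t(S)$, then $B(v,R+bt)$ contains a vertex of $S\setminus J$.*

The proof is in Appendix B.1.

### 5.2 Finding and certifying seeds

The matrix $A'$ need not be the clean graph, but by Lemma 3.1 each of its normalized rows misplaces less than half of its mass. A majority vote under $A'$ thus reproduces any set away from that set's boundary. Since $W$ has bounded entries, constantly many of its columns are enough to approximate the vote.

**Lemma 5.2.** *For every nonempty $B\subseteq[n]$ with $|B|\le Km$, there are $S\in\mathcal L$ and $J$ with $|J|\le\eta m/(2L)$ such that, for all $i\notin J$,*
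$$N(i)\subseteq B\ \Rightarrow\ i\in S,\qquad N(i)\cap B=\emptyset\ \Rightarrow\ i\notin S .$$

Applying this to concentric balls gives an accepted profile around every vertex.

**Lemma 5.3.** *For every $u\in[n]$, there are an accepted profile $g$ and a set $J$ with $|J|\le\eta m$ such that*
$$B(u,R)\setminus J\subseteq\mathrm{core}(g),\qquad\mathrm{hull}(g)\subseteq B(u,R')\cup J .$$

The list also contains many sets that resemble no ball. Certification makes these harmless: around almost every core vertex, an accepted hull is thick enough to start a front.

**Lemma 5.4.** *For every accepted profile $g$, there is $J$ with $|J|\le2\eta m$ such that $B(i,R)\setminus J\subseteq\mathrm{hull}(g)$ for all $i\in\mathrm{core}(g)\setminus J$.*

These three lemmas are proved in Appendices B.2–B.4.

### 5.3 Recovery of distances and topology

**Theorem 5.5.** *Let $\gamma=\alpha+\beta<1/2$ and $\zeta>0$. There are choices of $\varepsilon,C_0,C$, depending only on $d,\varphi,F,\alpha,\beta,\zeta$, such that the following holds w.h.p. under Assumption 2.1. For every $(\alpha,\beta)$-corruption of $A$, TRACE returns in polynomial time an $(a,b,C\ell r)$-accurate estimate, where $a,b$ are given by (1) and*
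$$\frac ba\le(1+\zeta)\,\frac{\Psi^{-1}(\frac14-\frac\gamma2)}{\Psi^{-1}(\frac14+\frac\gamma2)} .\tag{2}$$

The proof is in Appendix B.5. For $d=1$ and $\varphi=\mathbf 1_{[0,1]}$, the fraction on the right of (2) equals $(1+2\gamma)/(1-2\gamma)$. In general, the density of $Z_1$ is nonincreasing on $[0,\infty)$ and positive at $\Psi^{-1}(1/8)$. Hence $\Psi^{-1}$ is Lipschitz on $[1/8,3/8]$, and the fraction is $1+O(\gamma)$ for $\gamma\le1/4$.

The theorem also covers random long edges. Suppose pairs beyond distance $r$ are joined independently with probability $p'$, and $np'$ is at most $\alpha'<1/2$ times the smallest expected clean degree. By Chernoff's inequality, for any fixed $\alpha\in(\alpha',1/2)$ and large $C_0$, the resulting graph is w.h.p. an $(\alpha,0)$-corruption.

**Corollary 5.6.** *Under the conditions of Theorem 5.5, w.h.p. all Betti numbers of $\mathcal M$ can be computed exactly, in polynomial time, from every $(\alpha,\beta)$-corruption of $A$.*

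The proof, in Appendix B.6, uses the interleaving method of Chazal and Oudot (2008).

## 6 Lower Bounds

Say that an estimator *achieves* a guarantee if, for every $(\mathcal M,f)$ and every adversary, it meets that guarantee with probability at least $2/3$ for all large $n$. The estimator may be randomized and may take unlimited time. In this section $a$ and $b$ are arbitrary constants.

**Theorem 6.1.** *Fix $0<a\le b$, and let Assumption 2.1 hold with $C_0$ large enough.*

*(i) If $\gamma>1/2$, no estimator achieves $(a,b,o(1))$-accuracy, and none achieves exact recovery of the Betti numbers. For $d\ge2$ this remains true among connected manifolds.*

*(ii) If $0<\gamma\le1/2$ and $b/a<1+\gamma$, no estimator achieves $(a,b,o(1))$-accuracy.*

*(iii) If $\gamma>0$ and $\ell\to\infty$, there is $c>0$ such that no estimator achieves $(a,b,c\ell r)$-accuracy, even when $\mathcal M$ is a known flat torus and $f$ is uniform.*

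The proof is in Appendix C. Part (iii) is specific to sparse graphs. The graph is a tree to depth of order $\ell$ around a typical vertex. The adversary can hide a displacement of order $r$ in each generation of this tree, and these displacements add up at the root.

## 7 Conclusion

Manifold learning from a sparse graph survives per-vertex edge corruption when $\alpha+\beta<1/2$ and fails when $\alpha+\beta>1/2$. Repeated screening from certified seeds reaches this threshold in polynomial time. We have not settled the boundary case $\alpha+\beta=1/2$ or the exact optimal distortion. The exponent of the running time depends on the model constants and grows near the threshold, so TRACE as stated is not a practical algorithm. Faster seed construction and manifolds with boundary are natural next problems.

## Appendix A: Proofs of the Preliminary Lemmas

### A.1 Proof of Lemma 4.1

Use normal coordinates scaled by $1/r$. On balls of any fixed rescaled radius, the metric and volume element converge to the Euclidean ones, and the oscillation of $f$ tends to zero. By compactness, this holds uniformly in the center. For fixed $\nu>0$, the manifold has a deterministic $\nu$-net in the metric $\delta$ with $O(r^{-d})=O(n)$ points.

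Each sum in (R1)–(R4) has independent terms in $[0,1]$, conditionally on $X_i$ where relevant. Its mean is $O(m)$ or $O(D)$, and we need only a deviation of a small constant times that scale. Since $m\ge D\ge C_0\log n$, Bernstein's inequality permits a union bound over $O(n^2)$ such sums.

*(R1).* Given $X_i$, both $\deg(i)$ and $p\sum_k\Phi_{ik}$ have mean $(1+o(1))f(X_i)ID$. Both are within a factor $1\pm\varepsilon/3$ of this mean.

*(R2).* Apply concentration to the balls centered on a $\lambda/12$-net whose radii are powers of two in $[\lambda/12,4R']$. Every $B(x,\rho)$ in the stated range lies between two such balls, with radii at least $\rho/4$ and at most $4\rho$.

*(R3).* Let $\psi(t)=\varphi((t-\lambda)_+)-\varphi(t+\lambda)$. If $\delta(i,j)\le\lambda$, monotonicity of $\varphi$ gives
$$\sum_k|\Phi_{ik}-\Phi_{jk}|\le2+\sum_{k\ne i}\psi(\delta(i,k)).$$
By dominated convergence, $\int\psi(\|z\|)\,dz\to0$ as $\lambda\to0$. For small $\lambda$, the right side is therefore at most $\varepsilon m/C_1$ for all $i$. The total variation distance between $Q_i$ and $Q_j$ is at most the left side divided by $\sum_k\Phi_{ik}$, and hence at most $\varepsilon$.

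*(R4).* Choose $\nu\le1$ so that $\Psi(s+3\nu)\ge\Psi(s)-\varepsilon/2$ for all $s$, and let $R=3+1/\nu$. First take $\rho=R$. The claim is trivial unless $|\delta(x,i)-R|\le1$. In that case, choose a net point $x_0$ within $\nu$ of $x$, and put $s=\delta(x_0,i)\ge R-2$. Choose coordinates at $X_i$ in which $x_0=se_1$. For $\|z\|\le1$,
$$\|se_1-z\|\le s-z_1+\frac1{2(s-1)}\le s-z_1+\frac\nu2 .$$
Thus every neighbor with $z_1\ge s-R+2\nu$ lies in $B(x_0,R-\nu)\subseteq B(x,R)$. By concentration over all pairs $(i,x_0)$, the fraction of such neighbors is at least
$$\Psi(s-R+2\nu)-\varepsilon/2\ge\Psi(\delta(x,i)-R)-\varepsilon .$$

Now let $\rho>R$. The claim is trivial if $\delta(x,i)\le\rho-R$ or $\delta(x,i)=\infty$. Otherwise, let $y$ be the point at distance $\rho-R$ from $x$ on a minimizing geodesic to $X_i$. Then $B(y,R)\subseteq B(x,\rho)$ and $\delta(y,i)-R=\delta(x,i)-\rho$, so the first case applies.

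*(R5).* We use the following bound of Bandeira and van Handel (2016, Corollary 3.12, with symmetrization). If $Y$ is symmetric with independent centered entries on and above the diagonal, $|Y_{ij}|\le1$, and $\max_i\sum_j\mathbb EY_{ij}^2\le v$, then
$$\mathbb P(\|Y\|\ge C\sqrt v+t)\le ne^{-t^2/C}$$
for an absolute constant $C$. Apply this to $Y=A-p\Phi$ given the samples, with $v=O(D)$ and $t=\sqrt D$. ∎

### A.2 Proof of Lemma 4.2

By (R5), $\|(A-p\Phi)\mathbf 1_S\|^2\le C_1^2D|S|$ for every $S$.

(a) If $i\in\partial J$, then $(A\mathbf 1_J)_i>\varepsilon D/C_1$, whereas $(p\Phi\mathbf 1_J)_i\le p|J|\le\varepsilon D/(2C_1)$. Therefore
$$|\partial J|\le\frac{4C_1^4}{\varepsilon^2D}|J|\le\frac{|J|}{\sqrt D}.$$
Iterating gives $|\partial^tJ|\le2\eta mD^{-t/2}<1$ for $t\ge\ell$.

(b) All but $C_1^4|S|/(\varepsilon^2D)$ vertices satisfy $|((A-p\Phi)\mathbf 1_S)_i|\le\varepsilon D/C_1\le\varepsilon\deg(i)$. By (R1), the ratio $(p\Phi\mathbf 1_S)_i/\deg(i)$ is within $\varepsilon$ of $Q_i(S)$. ∎

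## Appendix B: Proofs of the Recovery Guarantees

### B.1 Proof of Lemma 5.1

(a) We show by induction on $s$ that
$$B(x,R+as)\setminus\partial^sJ\subseteq\Gamma^s(S).$$
The case $s=0$ is the hypothesis. For $i\in B(x,R+a(s+1))\setminus\partial^{s+1}J$, property (R4) gives
$$P_i(\Gamma^s(S))\ge P_i(B(x,R+as))-P_i(\partial^sJ)\ge\Psi(a)-2\varepsilon=\tfrac14+\tfrac\gamma2 .$$
By Lemma 3.1, $i\in\Gamma^{s+1}(S)$. The claim follows because $\partial^tJ=\emptyset$.

(b) Suppose instead that $S\cap B(v,R+bt)\subseteq J$. Put $\rho_s=R+b(t-s)$. We show by induction that, for $0\le s\le t$,
$$\Gamma^s(S)\cap B(v,\rho_s)\subseteq\partial^sJ .$$
For $i\in B(v,\rho_{s+1})\setminus\partial^{s+1}J$, property (R4) gives $P_i(B(v,\rho_s))\ge1-\Psi(b)-\varepsilon$. Hence
$$P_i(\Gamma^s(S))\le\Psi(b)+2\varepsilon<\tfrac14-\tfrac\gamma2,$$
and $i\notin\Gamma^{s+1}(S)$ by Lemma 3.1. Taking $s=t$ gives $v\notin\Gamma^t(S)$, a contradiction. ∎

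### B.2 Proof of Lemma 5.2

The pair $(A,\Phi)$ is feasible in Step 1, so $\|A'-pW\|\le2C_1\sqrt D$. Definition 2.2, applied to both $A$ and $A'$, gives
$$\deg'(i)\ge\frac{1-\beta}{1+\alpha}\deg(i)\ge\frac D{2C_1}.$$

Every column of $W$ has squared norm at most $C_1m$. Let $h=|B|$, and draw $j_1,\dots,j_q$ independently and uniformly from $B$. The vector $y=\frac{ph}q\sum_lW_{\cdot j_l}$ has mean $pW\mathbf 1_B$, and
$$\mathbb E\|y-pW\mathbf 1_B\|^2\le\frac{(ph)^2C_1m}q\le\frac{C_1K^2D^2m}q .$$
Fix a tuple that attains this bound, and let $S=\{i:y_i\ge\deg'(i)/2\}\in\mathcal L$. Then
$$\|y-A'\mathbf 1_B\|^2\le8C_1^2KDm+\frac{2C_1K^2D^2m}q .$$
Let $J=\{i:|y_i/\deg'(i)-P'_i(B)|>\varepsilon\}$. By the choice of $q$, and since $D\to\infty$,
$$\frac{|J|}m\le\frac{32C_1^4K}{\varepsilon^2D}+\frac{8C_1^3K^2}{\varepsilon^2q}\le\frac\eta{2L}.$$
For $i\notin J$, Lemma 3.1 gives $|y_i/\deg'(i)-P_i(B)|\le\gamma+\varepsilon<1/2$. The two implications are the cases $P_i(B)=1$ and $P_i(B)=0$. ∎

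### B.3 Proof of Lemma 5.3

For $k=1,\dots,L$, let $\rho_k=R+4k$. By (R2), Lemma 5.2 applies to $B(u,\rho_k)$ and gives sets $S_k$ and $J_k$. Put $g=\sum_k\mathbf 1_{S_k}$ and $J=\bigcup_kJ_k$, so that $|J|\le\eta m/2$. Clean edges have rescaled length at most one. Thus, for $i\notin J$,
$$\delta(u,i)\le\rho_k-1\ \Rightarrow\ i\in S_k,\qquad \delta(u,i)>\rho_k+1\ \Rightarrow\ i\notin S_k .$$
This gives both inclusions in the lemma, and (R2) gives $|\mathrm{hull}(g)|\le Km$.

It remains to count flagged vertices. Let $i,j\notin J$ be adjacent in $A$. The set $S_k$ can separate them only if $\delta(u,i)\in(\rho_k-2,\rho_k+2]$. These intervals are disjoint, so $|g(i)-g(j)|\le1$. Consequently, every $i\notin J\cup\partial J$ satisfies
$$P_i(\{j:|g(j)-g(i)|\ge2\})\le P_i(J)\le\varepsilon,$$
and is unflagged by Lemma 3.1. Lemma 4.2(a) gives $|J\cup\partial J|\le\eta m$, so $g$ is accepted. ∎

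### B.4 Proof of Lemma 5.4

For $k=0,\dots,L$, let $V_k=\{j:|g(j)-k|\le1\}$. Either $V_k$ or its complement lies in $\mathrm{hull}(g)$, which has at most $Km$ vertices. Let $J$ consist of the flagged vertices and all $i$ with $|P_i(V_k)-Q_i(V_k)|>2\varepsilon$ for some $k$. By Lemma 4.2(b),
$$|J|\le\eta m+\frac{(L+1)C_1^4Km}{\varepsilon^2D}\le2\eta m .$$

Every $i\notin J$ is unflagged, so Lemma 3.1 gives $P_i(V_{g(i)})\ge1-\gamma-\varepsilon$. Hence $Q_i(V_{g(i)})\ge1-\gamma-3\varepsilon$. Suppose $i,j\notin J$ and $\delta(i,j)\le\lambda$. By (R3), both $V_{g(i)}$ and $V_{g(j)}$ have $Q_i$-mass at least $1-\gamma-4\varepsilon>1/2$. They therefore intersect, and $|g(i)-g(j)|\le2$.

Now let $i\in\mathrm{core}(g)\setminus J$ and $j\in B(i,R)\setminus J$. Divide a minimizing geodesic between them into $\lceil3R/\lambda\rceil$ pieces of length at most $\lambda/3$. By (R2) and the choice of $\eta$, each interior division point is within $\lambda/3$ of a vertex outside $J$. These vertices form a chain from $i$ to $j$ with steps of length at most $\lambda$. It follows that $g(j)\ge L-2\lceil3R/\lambda\rceil=1$. ∎

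### B.5 Proof of Theorem 5.5

Fix $u$ and $v$.

*Lower bound on $T$.* Take the profile $g$ that Lemma 5.3 provides for $u$. Lemma 5.1(a) gives $u\in\Gamma^\ell(\mathrm{core}(g))$, so $T(u,v)\ge\tau_g(v)$. If $t=\tau_g(v)$ is finite, Lemma 5.1(b) places $v$ within $R+bt$ of a vertex of $B(u,R')$. Therefore
$$\delta(u,v)\le b\,T(u,v)+R+R' .\tag{3}$$
In particular, $T(u,v)=\infty$ when $u$ and $v$ lie in different components.

*Upper bound on $T$.* Suppose $\delta(u,v)<\infty$. Let $g$ be any accepted profile with $u\in\Gamma^\ell(\mathrm{core}(g))$, and take $J$ from Lemma 5.4. By Lemma 5.1(b), some $i\in\mathrm{core}(g)\setminus J$ satisfies $\delta(i,u)\le R+b\ell$. Lemmas 5.4 and 5.1(a) then give $B(i,R+at)\subseteq\Gamma^t(\mathrm{hull}(g))$ for all $t\ge\ell$.

This ball contains $v$ for $t=\lceil(\delta(u,v)+b\ell)/a\rceil$. This value of $t$ is at least $\ell$, and it is $O(1/r)=o(n)$, so it lies in the range of Step 4. Since $g$ was arbitrary,
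$$a\,T(u,v)\le\delta(u,v)+2\ell .\tag{4}$$

Both (3) and (4) also hold with $u$ and $v$ exchanged. Multiplying by $r$ gives the stated accuracy with $C=R+R'$. For small $\varepsilon$, the bound (2) follows from (1) and the continuity of $\Psi^{-1}$. ∎

### B.6 Proof of Corollary 5.6

Let $E=C\ell r$. Let $\mathcal C(s)$ be the nerve of the open geodesic balls of radius $s$ around the samples. For $s\ge r$, these balls cover $\mathcal M$ by (R2). For $s$ below the convexity radius, their nonempty intersections are contractible.

The persistent nerve lemma (Chazal and Oudot, 2008, Lemma 3.4) states that the nerve of such a finite open cover has the homology of the covered space, compatibly with inclusions of covers. Thus each $\mathcal C(s)$ in this range has the homology of $\mathcal M$, and the inclusions between them induce isomorphisms.

Let $\mathcal K(t)$ be the clique complex on $[n]$ of the pairs with $\hat d\le t$. Accuracy gives
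$$\mathcal C(s)\subseteq\mathcal K\big((2s+E)/a\big),\qquad\mathcal K(t)\subseteq\mathcal C(bt+2E).$$
Set $s_1=E$, $t_i=(2s_i+E)/a$, and $s_{i+1}=bt_i+2E$. Then $s_3\to0$ and
$$\mathcal C(s_1)\subseteq\mathcal K(t_1)\subseteq\mathcal C(s_2)\subseteq\mathcal K(t_2)\subseteq\mathcal C(s_3).$$
The map $H_k(\mathcal K(t_1))\to H_k(\mathcal K(t_2))$ factors through $H_k(\mathcal C(s_2))$, so its rank is at most the $k$-th Betti number of $\mathcal M$. The isomorphism $H_k(\mathcal C(s_1))\to H_k(\mathcal C(s_3))$ factors through this map, so equality holds. For $k\le d$, the rank is computed by linear algebra on $O(n^{d+2})$ simplices. ∎

## Appendix C: Proofs of the Lower Bounds

### C.1 Two clean graphs with a common corruption

**Lemma C.1.** *Fix $\gamma_0<\gamma$. Suppose two instances $(X^0,A^0)$ and $(X^1,A^1)$ of the graph model are coupled so that, w.h.p., every $i$ satisfies*
$$\max\{|N^0(i)\setminus N^1(i)|,\ |N^1(i)\setminus N^0(i)|\}\le\gamma_0\min\{\deg^0(i),\deg^1(i)\}.$$
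*If $C_0$ is large enough, there are adversaries for the two instances whose outputs can be coupled to coincide w.h.p.*

*Proof.* Form $\hat A$ by keeping all common edges and keeping each edge of the symmetric difference independently with probability $\alpha/\gamma$. Relative to either graph, the insertions and deletions at $i$ are binomial, with means at most $(\gamma_0/\gamma)\alpha\deg(i)$ and $(\gamma_0/\gamma)\beta\deg(i)$. By (R1), Chernoff's inequality, and a union bound, $\hat A$ is w.h.p. an $(\alpha,\beta)$-corruption of both graphs. Each adversary samples the other instance from its conditional law and forms $\hat A$. It outputs $\hat A$ if this is allowed, and its clean graph otherwise. ∎

An estimator that succeeds with probability $2/3$ in each instance must therefore, with probability at least $1/3-o(1)$, give one answer that is correct for both. We exhibit couplings for which no such answer exists. Edges are generated from independent uniform variables by $A_{ij}=\mathbf 1\{U_{ij}\le p\Phi_{ij}\}$.

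### C.2 Proof of Theorem 6.1(i)

Let $\mathcal M^0=\mathbb R^d/\mathbb Z^d$. Cut it along the seams $x_1=0$ and $x_1=1/2$, and close each half into a flat torus. Let $\mathcal M^1$ be the disjoint union of these two tori. Use the same uniform samples and the same $U_{ij}$ in both manifolds.

For $r<1/8$, a segment of length at most $r$ that crosses no seam is minimizing in both manifolds. Hence an edge present in only one graph crosses a seam in that graph's manifold. By radial symmetry, at most half of a vertex's expected degree comes from such edges.

Fix $\kappa>0$. For large $C_0$, w.h.p. every degree is at least $(1-\kappa)ID$, and every vertex has at most $(\frac12+\kappa)ID$ crossing edges in each graph. Since $\gamma>1/2$, Lemma C.1 applies for small $\kappa$. The two manifolds have different zeroth Betti numbers. Samples in different halves are at finite distance in $\mathcal M^0$ and at infinite distance in $\mathcal M^1$, so no estimate is accurate for both.

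For $d\ge2$, we may instead restore the seam $x_1=1/2$ and reglue the other seam by $x_2\mapsto-x_2$. The same coupling applies. The new manifold is connected and nonorientable, so its $d$-th Betti number is $0$ rather than $1$. Samples just on opposite sides of that seam, near $(0,\frac14,0,\dots,0)$, have distance $O(r)$ in the torus and $\frac12-O(r)$ in the new manifold. This excludes $(a,b,o(1))$-accuracy for both. ∎

### C.3 Proof of Theorem 6.1(ii)

Choose $s$ with $b/a-1<s<\gamma$. Let $\mathcal M^0=\mathbb R^d/\mathbb Z^d$ with uniform samples. Obtain $\mathcal M^1$ and its samples by stretching the first coordinate by $1+s$, and use the same $U_{ij}$.

Since $\varphi$ is nonincreasing, $A^1$ is a subgraph of $A^0$. The expected degrees are asymptotic to $ID/(1+s)$ and $ID$, respectively. By concentration, Lemma C.1 applies with any fixed $\gamma_0\in(s,\gamma)$.

Samples within $r$ of $0$ and of $e_1/4$ are at distance $\frac14+o(1)$ in $\mathcal M^0$ and $\frac{1+s}4+o(1)$ in $\mathcal M^1$. Accuracy for both would force $b/a\ge1+s$, a contradiction. ∎

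### C.4 Proof of Theorem 6.1(iii)

Work on $\mathbb R^d/\mathbb Z^d$ with uniform samples, and measure lengths in units of $r$. Put $\kappa=\gamma I/20$ and $k=\lfloor\ell/32\rfloor$. Choose $s\in(0,1]$ such that
$$\int\big|\varphi(\|x\|)-\varphi(\|x-z\|)\big|\,dx\le\kappa\qquad\text{whenever }\|z\|\le s.\tag{5}$$
Using only the sample positions, choose vertices $u,u'$ with $ks/2-1\le\delta(u,u')\le ks/2$. They exist w.h.p. by (R2) and $\ell r\to0$.

*Matching two trees.* Grow a breadth-first forest in $A$ from $\{u,u'\}$ to depth $k$, exposing all $U_{wj}$ for vertices $w$ of depth less than $k$. Let $H$ be its vertex set. Fix a grid of cubes of diameter $s/2$ in $\mathbb R^d$.

Match $u$ with $u'$ and proceed recursively. For a matched pair $(w,w')$ of depth less than $k$, let $y$ be the displacement from $w$ to $w'$, and let $z=y\min\{1,s/\|y\|\}$. For each grid cube $G$, match as many as possible of the children of $w$ in $X_w+G$ with children of $w'$ in $X_{w'}+G-z$.

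Matched children have displacement of length at most
$$\|y-z\|+s/2=\max\{\|y\|-s/2,\ s/2\}.$$
Matched vertices of depth $k$ are therefore within $s/2$ of each other. Let $\pi$ exchange the two members of every matched pair and fix all other vertices.

*The second instance.* For each matched pair $(w,w')$ of depth $k$ and each $j\notin H$, exchange $U_{wj}$ and $U_{w'j}$. Let $\tilde A$ be the resulting graph on the same positions. The exchanged variables were unexposed, and the exchange depends only on the positions and the exposed variables. Hence $(X,\tilde A)$ has the law of the model.

Set $(X^0,A^0)=(X,A)$, $X^1_i=X_{\pi(i)}$, and $A^1_{ij}=\tilde A_{\pi(i)\pi(j)}$. Finally, relabel both instances by one independent uniform permutation. Its composition with $\pi$ is uniform and independent of $(X,\tilde A)$, so both relabeled instances have exactly the law of the model. We suppress this relabeling below.

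*Typical events.* By (5), Bernstein's inequality, and a union bound over all vertex pairs, the following hold w.h.p.

- All degrees in $A$ and $\tilde A$ lie in $[ID/2,\,2ID]$.
- For every pair $(w,w')$, the absolute differences between the neighbor counts in corresponding cubes sum to at most $2\kappa D$.
- For every pair with $\delta(w,w')\le s$, at most $2\kappa D$ indices $j$ have $U_{wj}$ between $p\Phi_{wj}$ and $p\Phi_{w'j}$.

Since $\ell\to\infty$, we have $D=m^{o(1)}$. The vertices within $k+1$ steps of $\{u,u'\}$ then number at most $D^{2k+4}\le m^{1/8+o(1)}$. Reveal them by a breadth-first search that queries only pairs with an undiscovered endpoint. Each unqueried pair among them is an edge with conditional probability at most $p=m^{-1+o(1)}$. By a union bound, these vertices w.h.p. induce two disjoint trees. The same holds in $\tilde A$.

*Comparing neighborhoods.* On these events, we bound both $|N^0(i)\setminus N^1(i)|$ and $|N^1(i)\setminus N^0(i)|$ in four cases.

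1. A matched vertex of depth less than $k$ keeps its parent, if any, and its matched children. Each difference is at most $2\kappa D+2$.
2. A matched vertex $w$ of depth $k$, with partner $w'$, keeps its parent. Its edge to $j\notin H$ is decided by $U_{wj}\le p\Phi_{wj}$ in $A^0$ and by $U_{wj}\le p\Phi_{w'j}$ in $A^1$. Each difference is at most $2\kappa D$.
3. An unmatched vertex of $H$ has no matched children, so only its parent can change. Each difference is at most $1$.
4. A vertex outside $H$ has at most one neighbor in $H$ in each graph, and its other edges are unchanged. Each difference is at most $1$.

All differences are thus at most $3\kappa D\le0.3\,\gamma\cdot ID/2$, and Lemma C.1 applies.

*Conclusion.* Since $|H|=o(m)$, property (R2) gives a vertex $v\in B(u,1)\setminus H$. The distance between $u$ and $v$ is at most $r$ in the first instance and at least $(ks/2-2)r$ in the second. An estimate that is $(a,b,E)$-accurate for both must satisfy
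$$(ks/2-2)\,r\le\frac ba(r+E)+E .$$
Since $k=\lfloor\ell/32\rfloor\to\infty$, this fails for $E=c\ell r$ when $c>0$ is small enough. ∎

## References

- E. Arias-Castro, A. Channarond, B. Pelletier, and N. Verzelen. On the estimation of latent distances using graph distances. *Electronic Journal of Statistics*, 2021.
- M. Balasubramanian and E. L. Schwartz. The Isomap algorithm and topological stability. *Science*, 2002.
- A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 2016.
- M. Bernstein, V. de Silva, J. C. Langford, and J. B. Tenenbaum. Graph approximations to geodesics on embedded manifolds. Technical report, 2000.
- V. Bhandari and N. H. Vaidya. On reliable broadcast in a radio network. *PODC*, 2005.
- J. Calder and M. Ettehad. Hamilton–Jacobi equations on graphs with applications to semi-supervised learning and data depth. arXiv:2202.08789, 2022.
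- F. Chazal and S. Oudot. Towards persistence-based reconstruction in Euclidean spaces. *SoCG*, 2008.
- V. Dani, J. Díaz, T. P. Hayes, and C. Moore. Reconstruction of random geometric graphs: Breaking the Ω(r) distortion barrier. arXiv:2107.14323, 2021.
- C. Fang, R. Dixit, W. U. Bajwa, and M. Gürbüzbalaban. RESIST: Resilient decentralized learning using consensus gradient descent. arXiv:2502.07977, 2025.
- C. Gorski. Detection of first homology via random geometric graphs in the thermodynamic regime. arXiv:2608.25065, 2026.
- J. Gravner and D. Griffeath. Threshold growth dynamics. *Transactions of the AMS*, 1993.
- H. Huang, P. Jiradilok, and E. Mossel. Reconstructing Riemannian metrics from random geometric graphs. arXiv:2511.05434, 2025.
- H. Huang, P. Jiradilok, and E. Mossel. Denoising distances beyond the volumetric barrier. arXiv:2604.00432, 2026.
- Y. Issartel. On the estimation of network complexity: Dimension of graphons. arXiv:1909.02900, 2019.
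- M. Kahle, M. Tian, and Y. Wang. Local cliques in ER-perturbed random geometric graphs. arXiv:1810.08383, 2018.
- C.-Y. Koo. Broadcast in radio networks tolerating Byzantine adversarial behavior. *PODC*, 2004.
- A. Liu and A. Moitra. Minimax rates for robust community detection. *FOCS*, 2022.
- S. Parthasarathy, D. Sivakoff, M. Tian, and Y. Wang. A quest to unravel the metric structure behind perturbed networks. arXiv:1703.05475, 2017.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- O. Reingold, L. Trevisan, M. Tulsiani, and S. Vadhan. Dense subsets of pseudorandom sets. *FOCS*, 2008.
- M. Sipser and D. A. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 1996.
- J. B. Tenenbaum, V. de Silva, and J. C. Langford. A global geometric framework for nonlinear dimensionality reduction. *Science*, 2000.
- N. H. Vaidya. Matrix representation of iterative approximate Byzantine consensus in directed graphs. Technical report, 2012.
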